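\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A short proof of the freezing central limit theorem]{A short proof of the functional central limit theorem for multivariate Bessel processes in the freezing regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multivariate Bessel processes $(X_{t,k})_{t\ge0}$ are diffusions on Weyl chambers which are repelled from the walls with strength $k$. Let them be driven by one Brownian motion and start in $\sqrt k\,x+y$, with $x$ in the interior of the chamber. By a theorem of Voit and Woerner, their fluctuations around a deterministic curve converge for $k\to\infty$ to a Gaussian process (which must be started in $y$), almost surely, locally uniformly in $t$, and with rate $O(1/\sqrt k)$. We derive this theorem from the inequality between the arithmetic and geometric means. The proof needs no law of large numbers, stopping times, Taylor expansion, or Gronwall lemma. It is the same for all reduced root systems and gives an explicit error bound.
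\end{abstract}

\maketitle

\section{Introduction}

Multivariate Bessel processes model $N$ Brownian particles on the line with a repulsion of Calogero--Moser--Sutherland type. They live on a closed Weyl chamber $C\subset\mathbb R^N$ and solve stochastic differential equations (SDEs) of the form
\begin{equation}\label{SDE-intro}
dX_{t,k}=dB_t+k\,H(X_{t,k})\,dt,
\end{equation}
where $B$ is an $N$-dimensional Brownian motion and $k>0$; see \cite{CGY}. For the root system $A_{N-1}$ one obtains Dyson's Brownian motion, with
$$C_N^A=\{v\in\mathbb R^N:\ v_1\ge\ldots\ge v_N\},\qquad H_i(v)=\sum_{j\ne i}\frac1{v_i-v_j}.$$
For $B_N$ with the multiplicities $(k_1,k_2)=(\nu k,k)$, $\nu>0$, the data are
\begin{equation}\label{H-B}
C_N^B=\{v\in C_N^A:\ v_N\ge0\},\qquad
H_i(v)=\sum_{j\ne i}\Bigl(\frac1{v_i-v_j}+\frac1{v_i+v_j}\Bigr)+\frac{\nu}{v_i}.
\end{equation}

The limit $k\to\infty$ is called freezing. For fixed times and starting points it was studied in \cite{DE,AKM,V}, among others. Now let $X_{0,k}=\sqrt k\,x+y$ with $x$ in the interior of $C$, and use the same $B$ for all $k$. Andraus and Voit \cite{AV} proved the strong law $X_{t,k}/\sqrt k\to\phi_t$, where $\dot\phi=H(\phi)$ and $\phi_0=x$. The main result of Voit and Woerner \cite[Theorems 2.2, 3.2, 4.3]{VW} is the corresponding functional central limit theorem for the types A, B, and D:
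\begin{equation}\label{CLT-intro}
\sup_{0\le s\le t,\ k\ge k_0}\sqrt k\,\|X_{s,k}-\sqrt k\,\phi_s-W_s\|<\infty\qquad\text{a.s.}
\end{equation}
Here $k_0\ge1/2$ is such that all starting points are interior points of $C$, and the Gaussian process $W$ solves the linearization of \eqref{SDE-intro} along $\sqrt k\,\phi$ with $W_0=y$. (The condition $W_0=0$ printed in \cite{VW} is correct only for $y=0$; see Remark \ref{rem-start}.) Gaussian fluctuations in the freezing regime for start in the origin are treated in \cite{GK} and, by a moment method, in \cite{NTW}. That case is not part of \eqref{CLT-intro} and is not considered here.

The only earlier proof of \eqref{CLT-intro} known to us has two stages. First, the strong law is obtained in \cite{AV} from invariant regions for the ODE, Picard iterations, and stopping near the walls. Then, in \cite{VW}, the drift is expanded by Taylor's formula, the strong law bounds the remainder, and Gronwall's lemma is applied. Both stages depend on keeping $X_{t,k}$ away from the walls, where $H$ is singular.

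We replace both stages by one observation. For a suitable number $a$ slightly larger than $\sqrt k$, the path $a\phi+W$ solves an equation of the form \eqref{SDE-intro} \emph{exactly}, if $k$ is replaced by time-dependent multiplicities between $k$ and $a^2$. The inequality between the arithmetic and geometric means bounds its distance from $X_{t,k}$, however close the two paths come to the walls. It follows that the supremum in \eqref{CLT-intro} is at most
$$\|\phi_t\|\cdot\max_{0\le s\le t}\ \max_{\alpha}\frac{\ip{\alpha}{W_s}^2}{\ip{\alpha}{\phi_s}^2},$$
where $\alpha$ runs through the positive roots. The strong law is then a corollary.

Differentiating the squared distance of two solutions with the same noise is a standard way to use the monotonicity of $H$; see C\'epa and L\'epingle \cite{CL} and, for root systems, \cite{NT}. The closest precursor of our Lemma \ref{comparison} that we know is Lemma 3.4 of Chen and Margarint \cite{CM}, who credit parts of it to H.~Elad Altman. There this device gives a H\"older bound of order $1/2$ for one-dimensional Bessel processes as functions of the parameter. Reading an approximate solution as the exact solution of a nearby equation is the idea of backward error analysis in numerical mathematics. Our contribution is the comparison path $a\phi+W$ with the identity \eqref{exact}, together with the Lipschitz form of the comparison in Lemma \ref{comparison}.

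Section 2 contains the whole proof. It is presented for $A_{N-1}$, in a notation that covers the other root systems as well. Section 3 records the results for $B_N$ and $D_N$. In Sections 4 and 5 we recover two variants from \cite{VW}, namely type B with $k_1=0$ and processes with an additional linear drift.

\section{The root system $A_{N-1}$}

Let $N\ge2$, let $R_+:=\{e_i-e_j:\ i<j\}$ be the set of positive roots, and put $m_\alpha:=1$ for $\alpha\in R_+$. The chamber and the drift are then
\begin{equation}\label{def-H}
C=\{v\in\mathbb R^N:\ \ip{\alpha}{v}\ge0\ \text{ for all }\alpha\in R_+\},\qquad
H(v)=\sum_{\alpha\in R_+}m_\alpha\frac{\alpha}{\ip{\alpha}{v}}.
\end{equation}
We write $\gamma:=\sum_\alpha m_\alpha$, and $\|\cdot\|$ is the Euclidean norm. The special form of $R_+$ and $m$ will not be used: everything in this section holds for the positive roots of any reduced root system, with weights $m_\alpha>0$ that are invariant under the reflection group.

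Fix $x$ in the interior of $C$, $y\in\mathbb R^N$, and $k_0>0$ with $\sqrt{k_0}\,x+y\in C$. Then $\sqrt k\,x+y\in C$ for all $k\ge k_0$, and the Bessel processes are given by
\begin{equation}\label{SDE}
X_{t,k}=\sqrt k\,x+y+B_t+k\int_0^tH(X_{s,k})\,ds\qquad(t\ge0).
\end{equation}
A path is said to solve an equation of this kind if it is continuous and $C$-valued, lies in the interior of $C$ at Lebesgue-almost all times, and satisfies the equation with an absolutely convergent integral. For every reduced root system, all positive multiplicities, and every starting point in $C$, the SDE \eqref{SDE-intro} has a unique strong solution; see \cite{CL} for type A and \cite{CGY,Dem} in general. This fact defines the processes, and we use nothing else about them.

Next consider the ODE $\dot\phi_t=H(\phi_t)$, $\phi_0=x$, in the interior of $C$. Since $\ip{v}{H(v)}=\gamma$, its solution satisfies
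\begin{equation}\label{norm}
\|\phi_t\|^2=\|x\|^2+2\gamma t.
\end{equation}
Moreover, $H$ is the gradient of $v\mapsto\ln\prod_\alpha\ip{\alpha}{v}^{m_\alpha}$, so $\prod_\alpha\ip{\alpha}{\phi_t}^{m_\alpha}$ is nondecreasing. On bounded time intervals $\phi$ thus stays in a compact subset of the interior of $C$. Hence it exists for all $t\ge0$.

The following lemma is deterministic; in it, $B$ is a fixed continuous path with $B_0=0$.

\begin{lemma}\label{comparison}
Let $t>0$, $k\ge k_0$, and $a\ge\sqrt k$. Suppose that on $[0,t]$ the path $X$ solves \eqref{SDE} and the path $Z$ solves
\begin{equation}\label{SDE-Z}
Z_s=ax+y+B_s+\int_0^s\sum_{\alpha\in R_+}m_\alpha\frac{l_\alpha(r)}{\ip{\alpha}{Z_r}}\,\alpha\,dr
\end{equation}
with measurable functions $l_\alpha:[0,t]\to[k,a^2]$. Then
$$\|X_s-Z_s\|\le(a-\sqrt k)\,\|\phi_s\|\qquad(0\le s\le t).$$
\end{lemma}

\begin{proof}
Put $\delta:=a-\sqrt k$. For $u,v>0$ and $l\in[k,a^2]$, the inequality between the arithmetic and geometric means gives
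$$(u-v)\Bigl(\frac ku-\frac lv\Bigr)=k+l-\frac{kv}{u}-\frac{lu}{v}\le k+l-2\sqrt{kl}=(\sqrt l-\sqrt k)^2\le\delta^2.$$
As $B$ cancels, $X-Z$ is absolutely continuous, and for almost all $s$,
$$\frac{d}{ds}\|X_s-Z_s\|^2=2\sum_{\alpha\in R_+}m_\alpha\,\ip{\alpha}{X_s-Z_s}
\Bigl(\frac{k}{\ip{\alpha}{X_s}}-\frac{l_\alpha(s)}{\ip{\alpha}{Z_s}}\Bigr)\le2\gamma\delta^2.$$
Since $Z_0-X_0=\delta x$, we get $\|X_s-Z_s\|^2\le\delta^2(\|x\|^2+2\gamma s)=\delta^2\|\phi_s\|^2$.
\end{proof}

The supremum in \eqref{CLT-intro} involves uncountably many processes, each defined up to a null set, so versions have to be specified. For fixed $l\ge k\ge k_0$, the lemma with $a=\sqrt l$ and $l_\alpha\equiv l$ shows that almost surely
\begin{equation}\label{Lipschitz}
\|X_{s,l}-X_{s,k}\|\le(\sqrt l-\sqrt k)\,\|\phi_s\|\qquad\text{for all }s\ge0.
\end{equation}
Outside a single null set, the processes with rational $k$ therefore extend continuously to all $k\ge k_0$. By \eqref{Lipschitz} again, the extension is indistinguishable from the solution of \eqref{SDE} for each $k$. We always take these versions, which are continuous in $k$.

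The limit process $W$ is the unique solution of the linear equation
\begin{equation}\label{SDE-W}
W_t=y+B_t-\int_0^t\sum_{\alpha\in R_+}m_\alpha\frac{\ip{\alpha}{W_s}}{\ip{\alpha}{\phi_s}^2}\,\alpha\,ds.
\end{equation}
Its coefficients are deterministic and continuous, so $W$ is a continuous Gaussian process. For $A_{N-1}$, equation \eqref{SDE-W} is the SDE (2.9) of \cite{VW},
$$dW_t^i=dB_t^i+\sum_{j\ne i}\frac{W_t^j-W_t^i}{(\phi_t^i-\phi_t^j)^2}\,dt\qquad(i=1,\ldots,N),$$
with $W_0=y$. We put
\begin{equation}\label{def-M}
w_\alpha(s):=\frac{\ip{\alpha}{W_s}}{\ip{\alpha}{\phi_s}},\qquad
M_t:=\max_{0\le s\le t}\ \max_{\alpha\in R_+}|w_\alpha(s)|.
\end{equation}
The random variable $M_t$ is finite by continuity and does not depend on $k$.

\begin{theorem}\label{FCLT}
Let $x$ be an interior point of $C$, let $y\in\mathbb R^N$, and let $k_0>0$ satisfy $\sqrt{k_0}\,x+y\in C$. Then the processes \eqref{SDE} and \eqref{SDE-W} satisfy, almost surely and for all $t>0$,
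\begin{equation}\label{main}
\sup_{0\le s\le t,\ k\ge k_0}\sqrt k\,\|X_{s,k}-\sqrt k\,\phi_s-W_s\|\ \le\ M_t^2\,\|\phi_t\|\ <\ \infty.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t>0$, $k\ge k_0$, and a sample point at which \eqref{SDE} holds. Put
$$a:=\sqrt{k+M_t^2},\qquad Z_s:=a\phi_s+W_s\qquad(0\le s\le t).$$
Then $Z_0=ax+y$, and $\ip{\alpha}{Z_s}=(a+w_\alpha(s))\ip{\alpha}{\phi_s}>0$ because $a>M_t$. The equations for $\phi$ and $W$ give
\begin{equation}\label{exact}
\frac{d}{ds}(Z_s-B_s)=\sum_{\alpha\in R_+}m_\alpha\frac{a-w_\alpha(s)}{\ip{\alpha}{\phi_s}}\,\alpha
=\sum_{\alpha\in R_+}m_\alpha\frac{a^2-w_\alpha(s)^2}{\ip{\alpha}{Z_s}}\,\alpha.
\end{equation}
Thus $Z$ solves \eqref{SDE-Z} with $l_\alpha:=a^2-w_\alpha^2\in[k,a^2]$. By Lemma \ref{comparison},
\begin{align*}
\|X_{s,k}-\sqrt k\,\phi_s-W_s\|&\le\|X_{s,k}-Z_s\|+(a-\sqrt k)\|\phi_s\|\\
&\le2(a-\sqrt k)\|\phi_s\|=\frac{2M_t^2}{a+\sqrt k}\,\|\phi_s\|\le\frac{M_t^2}{\sqrt k}\,\|\phi_t\|.
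\end{align*}
Almost surely this holds for all $s\le t$ and all rational $k\ge k_0$, and hence for all $k\ge k_0$ by continuity.
\end{proof}

\begin{remark}\label{rem-start}
In \cite{VW} the theorem is stated for arbitrary $y$, but with $W_0=0$. At $s=0$ the expression under the supremum equals $\sqrt k\,\|y-W_0\|$, which is bounded in $k$ only if $W_0=y$. Our initial condition is therefore forced, and for $y=0$ it is that of \cite{VW}. The assumptions of \cite{VW} that $k_0\ge1/2$ and that $\sqrt{k_0}\,x+y$ is an interior point are not needed.
\end{remark}

\begin{remark}
Theorem \ref{FCLT} has two immediate consequences.
\begin{enumerate}
\item It contains the strong law \cite[Theorem 2.4]{AV}, since almost surely
$$\sup_{0\le s\le t,\ k\ge k_0}\|X_{s,k}-\sqrt k\,\phi_s\|\le\max_{0\le s\le t}\|W_s\|+\frac{M_t^2\,\|\phi_t\|}{\sqrt{k_0}}.$$
\item On $[0,t]$, the path $W$ is the image of $y+B$ under a deterministic linear operator that is bounded for the supremum norm. So $M_t$ has finite moments of all orders, and the supremum in \eqref{main} belongs to $L^p$ for every $p<\infty$.
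\end{enumerate}
\end{remark}

\section{The root systems $B_N$ and $D_N$}

For $B_N$ with the multiplicities $(\nu k,k)$ and fixed $\nu>0$, the set $R_+$ consists of the roots $e_i\pm e_j$ ($i<j$) with weight $1$ and the roots $e_i$ with weight $\nu$. Then \eqref{def-H} becomes \eqref{H-B}, and $\gamma=N(N+\nu-1)$. Our $k$ is called $\beta$ in \cite[Section 3]{VW}.

For $D_N$ with $N\ge2$, the roots $e_i$ are omitted. The chamber is
$$C_N^D=\{v\in\mathbb R^N:\ v_1\ge\ldots\ge v_{N-1}\ge|v_N|\},$$
and we set $\nu:=0$, meaning that the terms containing $\nu$ are dropped. In both cases \eqref{SDE-W} reads
\begin{equation}\label{W-BD}
dW_t^i=dB_t^i+\sum_{j\ne i}\Bigl(\frac{W_t^j-W_t^i}{(\phi_t^i-\phi_t^j)^2}-\frac{W_t^j+W_t^i}{(\phi_t^i+\phi_t^j)^2}\Bigr)dt-\frac{\nu\,W_t^i}{(\phi_t^i)^2}\,dt
\end{equation}
with $W_0=y$. These are the SDEs (3.8) and (4.8) of \cite{VW}, so the next result gives Theorems 3.2 and 4.3 there.

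\begin{theorem}\label{FCLT-BD}
Let $C=C_N^B$ and $\nu>0$, or let $C=C_N^D$ and $\nu=0$. Let $x$ be an interior point of $C$, $y\in\mathbb R^N$, and $k_0>0$ with $\sqrt{k_0}\,x+y\in C$. Then the Bessel processes \eqref{SDE} of this type and the process \eqref{W-BD} satisfy, almost surely and for all $t>0$,
$$\sup_{0\le s\le t,\ k\ge k_0}\sqrt k\,\|X_{s,k}-\sqrt k\,\phi_s-W_s\|\le M_t^2\sqrt{\|x\|^2+2N(N+\nu-1)t}.$$
\end{theorem}

\begin{proof}
This is Theorem \ref{FCLT} for the above roots and weights, combined with \eqref{norm}.
\end{proof}

\begin{remark}
For $\nu k<1/2$, a process of type B can reach the wall $v_N=0$. This needs no separate argument, because Lemma \ref{comparison} allows the paths to touch the walls.
\end{remark}

\section{The case B with $k_1=0$}

Let $\pi(v):=(v_1,\ldots,v_{N-1},|v_N|)$. As in \cite[Section 5]{VW}, we realize the Bessel process of type $B_N$ with the multiplicities $(0,k)$ as $\pi(X_{t,k})$, where $X_{t,k}$ is of type $D_N$. In this section $\phi$ and $W$ also belong to $D_N$. The following result gives Theorems 5.2 and 5.3 of \cite{VW}.

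\begin{theorem}\label{FCLT-B0}
Let $N\ge2$, $x_1>\ldots>x_N\ge0$, $y=0$, and $k_0>0$. Put $\widetilde W:=W$ if $x_N>0$, and $\widetilde W:=\pi(W)$ if $x_N=0$. Then, almost surely and for all $t>0$,
$$\sup_{0\le s\le t,\ k\ge k_0}\sqrt k\,\|\pi(X_{s,k})-\sqrt k\,\phi_s-\widetilde W_s\|<\infty.$$
\end{theorem}

\begin{proof}
As $\pi$ is $1$-Lipschitz, Theorem \ref{FCLT-BD} allows us to replace $\pi(X_{s,k})$ by $\pi(\sqrt k\,\phi_s+W_s)$. Since $H_N(v)=2v_N\sum_{j<N}(v_N^2-v_j^2)^{-1}$, the coordinate $\phi^N$ solves a homogeneous linear ODE with a continuous coefficient.

If $x_N=0$, then $\phi^N\equiv0$, and so $\pi(\sqrt k\,\phi_s+W_s)=\sqrt k\,\phi_s+\widetilde W_s$. If $x_N>0$, then $\phi^N$ stays positive. For $p>0$ and $w\in\mathbb R$, the inequality $(w+2p)^2\ge0$ gives $0\le|p+w|-(p+w)\le w^2/(2p)$. Hence
$$\sqrt k\,\|\pi(\sqrt k\,\phi_s+W_s)-\sqrt k\,\phi_s-W_s\|\le\frac{(W_s^N)^2}{2\phi_s^N},$$
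and the right-hand side is bounded on $[0,t]$.
\end{proof}

\section{Extension to processes with an Ornstein--Uhlenbeck drift}

We return to the general setting of Section 2 and fix $\lambda\in\mathbb R$. Consider the solutions of
\begin{equation}\label{SDE-OU}
dY_{t,k}=dB_t+\bigl(kH(Y_{t,k})-\lambda Y_{t,k}\bigr)dt,\qquad Y_{0,k}=\sqrt k\,x+y,
\end{equation}
which arise from Bessel processes by a deterministic change of space and time; see \cite[Section 6]{VW}. Put $\tau(t):=\int_0^te^{2\lambda s}ds$ and $\psi_t:=e^{-\lambda t}\phi_{\tau(t)}$. As $H$ is homogeneous of degree $-1$, we have $\dot\psi=H(\psi)-\lambda\psi$ and $\psi_0=x$. Let $W^\lambda$ solve
$$dW_t^\lambda=dB_t-\Bigl(\sum_{\alpha\in R_+}m_\alpha\frac{\ip{\alpha}{W_t^\lambda}}{\ip{\alpha}{\psi_t}^2}\,\alpha+\lambda W_t^\lambda\Bigr)dt,\qquad W_0^\lambda=y,$$
and define $M_t^\lambda$ by \eqref{def-M} with $W^\lambda,\psi$ in place of $W,\phi$.

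\begin{theorem}
Let $x,y,k_0$ be as in Theorem \ref{FCLT}. Then the processes \eqref{SDE-OU} have versions that are continuous in $k$. These satisfy, almost surely and for all $t>0$,
$$\sup_{0\le s\le t,\ k\ge k_0}\sqrt k\,\|Y_{s,k}-\sqrt k\,\psi_s-W_s^\lambda\|\le(M_t^\lambda)^2\max_{0\le s\le t}\|\psi_s\|.$$
\end{theorem}

\begin{proof}
Add the drifts $-\lambda X$ and $-\lambda Z$ to the two equations in Lemma \ref{comparison}. The computation in its proof, with $\delta=a-\sqrt k$, and the ODE for $\psi$ give
$$\frac{d}{ds}\|X_s-Z_s\|^2\le2\gamma\delta^2-2\lambda\|X_s-Z_s\|^2,\qquad
\frac{d}{ds}\|\psi_s\|^2=2\gamma-2\lambda\|\psi_s\|^2$$
for almost all $s$. So $e^{2\lambda s}\bigl(\|X_s-Z_s\|^2-\delta^2\|\psi_s\|^2\bigr)$ is nonincreasing, and it vanishes at $s=0$. The lemma therefore holds with $\psi$ in place of $\phi$, and the continuous versions are obtained as from \eqref{Lipschitz}.

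Now put $a:=\sqrt{k+(M_t^\lambda)^2}$ and $Z:=a\psi+W^\lambda$. This path satisfies \eqref{exact}, with $W^\lambda,\psi$ in place of $W,\phi$ and with the additional drift $-\lambda Z_s$. The modified lemma gives $\|Y_{s,k}-Z_s\|\le(a-\sqrt k)\|\psi_s\|$, and thus
$$\|Y_{s,k}-\sqrt k\,\psi_s-W_s^\lambda\|\le2(a-\sqrt k)\|\psi_s\|\le\frac{(M_t^\lambda)^2}{\sqrt k}\,\|\psi_s\|\qquad(0\le s\le t).$$
Almost surely this holds for all rational $k\ge k_0$, and hence for all $k\ge k_0$.
\end{proof}

\end{document}
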